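# Multiply robust tail postcoloring and its exact price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail postcoloring corrects a kernel estimator of the long-run variance by a coefficient computed from a parametric model. When several models are plausible, the existing proposal weights one estimator per model. We ask whether a single smooth coefficient can be exact under all the models, and what this protection costs. Such a coefficient exists for every finite list of regular models that are analytic in their parameters. It gives bias and mean-squared error of order $1/n$ uniformly over their union, without model selection. Infinite differentiability is not enough, since two one-parameter models can force nearly the nonparametric rate. For Gaussian series, we find and attain the smallest risk compatible with negligible bias on the union. It can exceed the classical tangent-space bound. Near white noise, guarding against both AR($r$) and MA($s$) costs exactly $r+s$ lags rather than $\max(r,s)$, whereas guarding against ARMA($r,s$) has infinite cost.

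## 1 Introduction

Standard errors for dependent data rest on an estimate of the long-run variance. Let $\{X_i\}$ be stationary with mean $\mu$ and autocovariances $\gamma_k$. The target is $v=\sum_{k\in\mathbb Z}\gamma_k$, and the usual estimator (Andrews, 1991) is
$$
\tilde v(\ell;K)=\sum_{k}K(k/\ell)\tilde\gamma_k,\qquad 
\tilde\gamma_k=\frac1n\sum_{i=|k|+1}^n(X_i-\bar X_n)(X_{i-|k|}-\bar X_n).
$$
A parametric model can reduce its bias. Andrews and Monahan (1992) use the model to filter the data. Liu and Chan (2026) use it to restore the autocovariances that the kernel discards, and call this *tail postcoloring*.

Liu and Chan also allow several coloring models, weighting the resulting estimators so that a correct model is eventually favored. They describe the method as multiply robust, by analogy with missing-data methods (Robins and Rotnitzky, 2001; Han and Wang, 2013).

The analogy leaves two issues. First, the classical doubly robust estimators never decide which model is correct. Second, a guarantee for each fixed process says little where the models are hard to distinguish (Leeb and Pötscher, 2005). Autoregressive and moving average models are especially hard to distinguish, because they are tangent at white noise.

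We therefore ask:

> Is there one smooth postcoloring coefficient that is correct under all the coloring models? How much variance must be paid for being correct under all of them?

In this article, we show that the coefficient exists for analytic models, determine the price exactly, and compute it for ARMA models.

Section 2 gives the setting. Section 3 constructs the coefficient, and Section 4 derives the price. Section 5 discusses related work, and Section 6 treats confidence intervals for $\mu$. All proofs are in the appendix.

## 2 Notation, setting and the tail postcoloring technique

We call $f(\omega)=\sum_k\gamma_k\cos(k\omega)$ the spectrum, so that $v=f(0)$. Write $|h|_\infty$ for the supremum norm, and
$$
\langle g,h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}gh,\qquad (g,h)_f=\tfrac12\langle g/f,h/f\rangle,\qquad |h|_f^2=(h,h)_f .
$$
The last quantity is the Gaussian Fisher information in the direction $h$. The $\mathcal L^q$ norm is $\|\cdot\|_q$, and $C$ denotes a constant that may change between occurrences.

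Suppose $X_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i)$ with independent and identically distributed innovations. Following Wu (2005), let $\Delta_q=\sum_{i\ge0}\|X_i-X_i'\|_q$, where $X_i'$ is obtained by replacing $\varepsilon_0$ with an independent copy.

There are $J$ coloring models. Model $j$ has autocovariances $\gamma_k^{[j]}(\theta)$ and spectrum $f^{[j]}_\theta$, where $\theta$ lies in a compact set $\mathcal H_j\subset\mathbb R^{d_j}$. Their union is
$$
\mathcal M=\{f_\theta^{[j]}:\theta\in\mathcal H_j,\ 1\le j\le J\}.
$$

**Assumption 2.1.** There is $p\in\mathbb N$ such that the following hold for each $j$.

1. The functions $\gamma_k^{[j]}$ are holomorphic on an open set $\Omega_j\subset\mathbb C^{d_j}$ containing $\mathcal H_j$, are real at real points, and satisfy $\sum_k(1+|k|)^p\sup_{\Omega_j}|\gamma_k^{[j]}|<\infty$.
2. The spectrum $f_\theta^{[j]}$ is strictly positive for $\theta\in\mathcal H_j$.
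3. The derivative of $\theta\mapsto f_\theta^{[j]}$ is injective at each $\theta\in\mathcal H_j$.

Causal invertible ARMA models with nonsingular Fisher information qualify. So do slowly decaying models such as $\gamma_k=\sigma^2(1+|k|)^{-\alpha}$ with $\alpha>p+1$. Nothing is assumed about how the models intersect.

The tail postcolored estimator based on model $j$ and a fitted parameter $\bar\theta_j$ is
$$
\hat v^{[j]}=\frac{\sum_k\gamma_k^{[j]}(\bar\theta_j)}{\sum_kK(k/\ell)\gamma_k^{[j]}(\bar\theta_j)}\;\tilde v(\ell;K).
$$
The ratio is the postcoloring coefficient. Liu and Chan (2026, Section 4.1) form $\sum_j\hat w_j\hat v^{[j]}$, with a separate bandwidth for each model, and analyze it at a fixed data-generating process.

## 3 The envelope technique

### 3.1 Motivations

**Example 3.1 (Two models).** Consider AR(1) and MA($s$). The case $s=5$ is Example 4.2 of Liu and Chan (2026). Both models satisfy
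$$
\gamma_k=\gamma_{s+1}(\gamma_1/\gamma_0)^{k-s-1}\qquad(k\ge s+1).
$$
In the first this is the autoregressive recursion, and in the second both sides vanish. Hence, with $\bar\phi=\tilde\gamma_1/\tilde\gamma_0$, the statistic
$$
\sum_{|k|\le s}\tilde\gamma_k+\frac{2\tilde\gamma_{s+1}}{1-\bar\phi}\tag{3.1}
$$
has the correct target under either model and makes no choice between them.

The example rebuilds the tail from finitely many lags by one smooth rule. We formalize this property.

**Definition 3.1 (Envelope).** For $N\ge0$, put $x(f)=(\gamma_0,\ldots,\gamma_N)$ and $S=x(\mathcal M)$. An *envelope* of $\mathcal M$ is a family of spectra $F_x$, $x\in\mathbb R^{N+1}$, with autocovariances $G_k(x)$, such that:

- **(E1)** each $G_k$ is $C^\infty$, $\sum_k(1+|k|)^p\sup_x|\partial^\alpha G_k(x)|<\infty$ for every multi-index $\alpha$, and $\inf_{x,\omega}F_x(\omega)>0$;
- **(E2)** $F_{x(f)}=f$ for every $f\in\mathcal M$;
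- **(E3)** $G_k(x)=x_k$ for $0\le k\le N$ and all $x$ near $S$.

With $\tilde x=(\tilde\gamma_0,\ldots,\tilde\gamma_N)$, the *envelope postcolored estimator* is
$$
\hat v_{\rm env}=\eta_\ell(\tilde x)\,\tilde v(\ell;K),\qquad 
\eta_\ell(x)=\frac{\sum_kG_k(x)}{\sum_kK(k/\ell)G_k(x)} .
$$

By (E2), $\eta_\ell$ agrees with the coefficient of model $j$ on model $j$, for every $j$. In Example 3.1, the Bartlett kernel with $\ell=1$ gives (3.1) whenever $\tilde x$ is near $S$.

### 3.2 Existence, bias and variance

**Theorem 3.1 (Existence).** *Under Assumption 2.1, $\mathcal M$ has an envelope.*

**Theorem 3.2 (Bias and variance).** *Let Assumption 2.1 hold. Let $K$ be continuous, even, positive semidefinite and zero outside $[-1,1]$, with $K(0)=1$.*

*(i) Fix $\ell\ge1$ and $D<\infty$. Uniformly over series with $f\in\mathcal M$ and $\Delta_4\le D$,*
$$
\operatorname{Bias}(\hat v_{\rm env})=O(1/n),\qquad \operatorname{MSE}(\hat v_{\rm env})=O(1/n).
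$$
*Moreover, $\hat v_{\rm env}-v=\sum_{0\le k\le\max(N,\ell)}a_k(f)(\tilde\gamma_k-\gamma_k)+r_n$, where the $a_k$ are continuous on $\mathcal M$ and $\mathsf E|r_n|=O(1/n)$.*

*(ii) If $1-K(t)=O(|t|^p)$, then $\sup_x|\eta_\ell(x)-1|\le C\ell^{-p}$.*

Part (i) requires only that one model has the correct autocovariances. Part (ii) covers the case where every model is wrong: with $\ell\asymp n^{1/(2p+1)}$, the estimator has mean-squared error $O(n^{-2p/(2p+1)})$ whenever $\tilde v$ does.

Analyticity cannot be replaced by smoothness, whatever estimator is used.

**Proposition 3.3 (Smooth models).** *For each $p\in\mathbb N$, there are two one-parameter models satisfying conditions 2 and 3 of Assumption 2.1, with*
$$
\sum_k(1+|k|)^p\sup_\theta|\partial_\theta^m\gamma_k^{[j]}(\theta)|<\infty\qquad\text{for all }m\ge0,
$$
*such that, for Gaussian data and large $n$,*
$$
\inf_{\hat v}\sup_{f\in\mathcal M}\operatorname{MSE}_f(\hat v)\ge n^{-2p/(2p+1)}\exp\{-C(\log n)^{1/2}\}.
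$$

Either of these models alone permits mean-squared error $O(1/n)$.

## 4 Optimality and extension

In this section the data are Gaussian. Risks are computed at $\mu=0$, so the lower bounds allow the mean to be known. The estimators we construct are location invariant and do not use this knowledge.

### 4.1 The efficiency bound

**Definition 4.1 (Multiple robustness).** An estimator is *multiply robust* on $\mathcal M$ if
$$
\sup_{f\in\mathcal M}|\operatorname{Bias}_f(\hat v)|=o(n^{-1/2}).
$$
The *local risk* of any estimator at $f_0\in\mathcal M$ is
$$
R(f_0;\hat v)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\ \sup_{f\in\mathcal M:\,|f-f_0|_\infty\le\epsilon}n\operatorname{MSE}_f(\hat v).
$$

Equivalently, $R$ is the supremum of $\limsup_n n\operatorname{MSE}_{f_n}(\hat v)$ over sequences $f_n\to f_0$ in $\mathcal M$. Section 6 gives the inferential meaning of the bias requirement.

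**Definition 4.2 (Secant bound).** Finitely many functions $h_i$ form a *secant family* at $f_0$ if there are $f_\nu,g_{\nu i}\in\mathcal M$ and positive numbers $\delta_\nu\to0$ such that
$$
f_\nu\to f_0,\qquad (g_{\nu i}-f_\nu)/\delta_\nu\to h_i\quad\text{uniformly, for every }i.
$$
Let $\Lambda_0(f_0)$ be the supremum of $h(0)^2/|h|_{f_0}^2$ over all $h$ in the span of some secant family, with $0/0=0$. The *secant bound* is
$$
\Lambda(f_0)=\lim_{\epsilon\downarrow0}\sup\{\Lambda_0(f):f\in\mathcal M,\ |f-f_0|_\infty\le\epsilon\}.
$$

Restricting the base points to $f_\nu=f_0$ in $\Lambda_0$ gives the classical tangent-space bound. Moving base points also detect chords between different models.

**Theorem 4.1 (Optimality).**

*(i) For any set $\mathcal M$ of positive continuous spectra, every multiply robust estimator satisfies $R(f_0;\hat v)\ge\Lambda(f_0)$ for all $f_0\in\mathcal M$.*

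*(ii) Under Assumption 2.1, $\Lambda$ is bounded, and a single multiply robust estimator satisfies $R(f_0;\hat v)=\Lambda(f_0)$ for all $f_0\in\mathcal M$.*

For two models, the bound is a squared local Lipschitz constant.

**Corollary 4.2 (Two models).** *Let Assumption 2.1 hold with $J=2$ and injective parametrizations. Suppose $f_0\in\mathcal M$ is not the image of a boundary point of $\mathcal H_1$ or $\mathcal H_2$. Then*
$$
\Lambda(f_0)=\Lambda_0(f_0)=\limsup_{f,g\in\mathcal M,\ f,g\to f_0}\frac{\{f(0)-g(0)\}^2}{|f-g|_{f_0}^2}.
$$

### 4.2 Autoregressive and moving average models

Let $f_0=\sigma_0^2|b_0/a_0|^2$, with polynomials evaluated at $z=e^{\iota\omega}$, where $\iota^2=-1$. Here $a_0$ and $b_0$ are coprime real polynomials of exact degrees $r_0$ and $s_0$. They have constant term one and no zeros in the closed unit disc. Write
$$
a_0(z)b_0(z)=\prod_{i=1}^{r_0+s_0}(1-\rho_iz),\qquad 
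\Psi=2+4\sum_{i=1}^{r_0+s_0}\frac{1-|\rho_i|^2}{|1-\rho_i|^2}.
$$

**Theorem 4.3 (The orders add).** *Let the two models be ARMA$(r_0+r,s_0)$ and ARMA$(r_0,s_0+s)$. Let their parameters, including the innovation variance, range over small closed balls centered at those of $f_0$.*

*Their tangent spaces at $f_0$ are nested, and their Cramér–Rao bounds are $v^2(\Psi+4r)$ and $v^2(\Psi+4s)$. Nevertheless,*
$$
\Lambda(f_0)=v^2\{\Psi+4(r+s)\}.
$$

Thus the tangent-space bound is too small by exactly $4\min(r,s)v^2$. Replacing the two models by one ARMA model that contains them can be far more expensive.

**Proposition 4.4 (The nesting model).** *Let $\mathcal M$ be an ARMA$(r,s)$ model with $r,s\ge1$ that allows all sufficiently small coefficients at innovation variance $\sigma_0^2$. At $f_0\equiv\sigma_0^2$, every estimator with bias uniformly $o(n^{-1/2})$ on $\mathcal M$ has infinite local risk.*

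### 4.3 Estimators with unrestricted bias

When two models have the same tangent space, a universal fraction of the extra cost remains after the bias requirement is dropped. For a standard normal variable $\xi$, define
$$
c_\star=\sup_{\tau>0}\tau^2\,\mathsf E\{1-\tanh(\tau^2+\tau\xi)\}^2 .
$$

**Theorem 4.5 (Local minimax risk).** *In the setting of Corollary 4.2, suppose both models contain $f_0$ and have the same tangent space there. Let $\Lambda_{\rm CR}$ be their common Cramér–Rao bound. Then $0<c_\star<1$ and*
$$
\min_{\hat v}R(f_0;\hat v)=\Lambda_{\rm CR}+c_\star\{\Lambda(f_0)-\Lambda_{\rm CR}\},
$$
*where the minimum is over all estimators. It is attained by averaging two model-based estimators with approximate likelihood weights.*

Numerically, $c_\star\approx0.48$. This value is not used in any proof.

**Example 4.1 (Theoretical comparison).** At white noise $\Psi=2$, and the results give the following values of $R/v^2$.

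| | AR(1) or MA(1) | AR(1) or MA(5) |
|---|---|---|
| Correct model known | 6 | 6 or 22 |
| Tangent-space bound for the union | 6 | 22 |
| Best estimator, any bias | $6+4c_\star$ | not determined here |
| Best multiply robust estimator | 10 | 26 |
| Negligible bias on the nesting ARMA model | $\infty$ | $\infty$ |

The envelope estimator of Example 3.1 attains 10 and 26, because the linear part of (3.1) at white noise is $\sum_{|k|\le s+1}\tilde\gamma_k$.

The extra lag has a simple source. An AR(1) spectrum with small coefficient $\phi$ differs from an MA($s$) spectrum by about $2\gamma_0\phi^{s+1}\cos\{(s+1)\omega\}$. This direction is tangent to neither model at white noise. When $\phi^{s+1}\asymp n^{-1/2}$, the data cannot reliably separate the two spectra, yet their long-run variances differ at the scale of the estimation error.

## 5 Discussion and comparison with similar approaches

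The idea of multiply robust long-run variance estimation is due to Liu and Chan (2026). We know of no earlier uniform theory or efficiency bound for it. Their comparison with the best single model is pointwise, and Theorem 4.5 shows that no estimator has a uniform version of that property in general. Other related work falls into four groups.

- **Unions of models.** Robins and Rotnitzky (2001) discuss existence and efficiency of doubly robust estimators in semiparametric union models. Cai and Low (2004) obtain minimax rates for linear functionals over unions of convex sets. Evans (2020) shows that tangency, including tangency of time series models, makes model selection harder. Rasooli and Narimani (2026) give a polynomial model in which tangent branches slow the estimation of a parameter. By Theorem 3.2, tangency does not slow the rate for $v$ under Assumption 2.1.

- **Irregular efficiency theory.** Theorem 4.1(i) applies the covariance inequality of Barankin (1949) at moving base points. Hirano and Porter (2012) and Takatsu and Kuchibhotla (2024) give impossibility results and lower bounds for irregular problems. Andrews and Cheng (2012) study the ARMA singularity behind Proposition 4.4. Our contribution is to identify an attainable bound for the union and to evaluate it.

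- **Explicit formulas.** Attaching an exponential tail to an observed autocovariance, as in (3.1), appears in Schaefer, Sommer and Virotta (2011). Variance formulas of the type $\Psi$ for a single rational model are known; see Ninness and Hjalmarsson (2004) and Xie and Ljung (2004). The two-point Bayes risk defining $c_\star$ is classical (Casella and Strawderman, 1981).

- **Analytic geometry.** The principle that finitely many analytic coefficients generate the rest is familiar from Bautin ideals (Françoise and Yomdin, 1997). Limits of secants with moving endpoints underlie the paratingent spaces of Glaeser (1958).

The results have limits. The optimality theory is Gaussian, and the parameter sets are fixed and compact. For general models, neither $N$ nor the tuning sequence in Theorem 4.1(ii) is explicit. We do not study a data-driven choice between the two bandwidth regimes of Theorem 3.2, and we report no simulations.

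## 6 Application to inference on the mean

**Proposition 6.1 (Coverage).** *Let Assumption 2.1 hold and let the data be Gaussian. Suppose $\hat v$ is location invariant and $\sup_{\mathcal M}\operatorname{MSE}_f(\hat v)=O(1/n)$. Write $\hat v_+=\max(\hat v,0)$, and let $\Phi$ be the standard normal distribution function. For fixed $z>0$, uniformly on $\mathcal M$,*
$$
\mathsf P\{n^{1/2}|\bar X_n-\mu|\le z\hat v_+^{1/2}\}
=2\Phi(z)-1+z\Phi'(z)\frac{\operatorname{Bias}_f(\hat v)}{v}+O(1/n).
$$

Among such estimators, multiple robustness is therefore equivalent to coverage error uniformly $o(n^{-1/2})$. The estimator $\hat v_{\rm env}$ with a fixed bandwidth has coverage error $O(1/n)$. When $\Lambda>\Lambda_{\rm CR}$, an estimator attaining the minimum in Theorem 4.5 cannot be multiply robust, so its smaller risk is paid for in coverage accuracy.

## Appendix A Technical proofs

### A.1 Proof of main results

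The four lemmas used here are stated and proved in Section A.2.

**Proof of Theorem 3.1.** We first construct smooth parameter fits. By condition 3, near any $\theta^0\in\mathcal H_j$ some $d_j$ autocovariances form a coordinate system. Choose a small closed ball $Q\subset\Omega_j\cap\mathbb R^{d_j}$ centered at $\theta^0$, and a smaller concentric ball $Q'$.

Use a smooth cutoff to interpolate between the inverse coordinate map and the constant $\theta^0$. This gives an everywhere defined smooth function of those autocovariances, with values in $Q$, that recovers $\theta$ whenever $\theta\in Q'$.

Finitely many balls $Q'$ cover each $\mathcal H_j$. Regard each piece as a separate model, increasing $J$. We may thus assume that $\mathcal H_j\subset Q_j$ and that there is a smooth map $t_j$ of finitely many autocovariances, with values in $Q_j$, which recovers the parameter on model $j$.

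Apply Lemma A.1 to the compact set $\prod_jQ_j$. Enlarge $N$ so that every $t_j$ depends only on lags $0,\ldots,N$, setting the additional coefficients $c_{ki}$ to zero. Define
$$
G_k^\circ(x)=
\begin{cases}
x_k,&0\le k\le N,\\
\sum_{i=0}^Nc_{ki}\{t_1(x),\ldots,t_J(x)\}\,x_i,&k>N,
\end{cases}
$$
and let $F_x^\circ(\omega)=\sum_kG^\circ_{|k|}(x)\cos(k\omega)$.

If $x=x(f_\theta^{[j]})$, then $t_j(x)=\theta$. The $j$th row of the identity in Lemma A.1 gives $G_k^\circ(x)=\gamma_k^{[j]}(\theta)$, whatever the other fitted parameters are. Hence $F^\circ$ satisfies (E2) and (E3). The lemma and the chain rule give the derivative bounds of (E1) on compact sets.

By condition 2 and compactness, $F_x^\circ$ is bounded away from zero on a neighborhood of $S$. Take a smooth $\chi$ with values in $[0,1]$, compactly supported in that neighborhood and equal to one near $S$. Then $F_x=\chi(x)F_x^\circ+1-\chi(x)$ is an envelope. ∎

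**Proof of Theorem 3.2.** By Bochner's theorem, $K(t)=\mathsf E\cos(t\Xi)$ for some random variable $\Xi$. Therefore
$$
\sum_kK(k/\ell)G_k(x)=\mathsf E F_x(\Xi/\ell)\ge\inf_{x,\omega}F_x(\omega)>0 .
$$
By (E1), $\eta_\ell$ and its first two derivatives are bounded.

For (i), put $x=x(f)$ and $M=\sum_kK(k/\ell)\gamma_k$. By (E2), $\eta_\ell(x)M=v$. Thus
$$
\hat v_{\rm env}-v=\eta_\ell(x)(\tilde v-M)+M\{\eta_\ell(\tilde x)-\eta_\ell(x)\}+\{\eta_\ell(\tilde x)-\eta_\ell(x)\}(\tilde v-M).
$$
By Lemma A.2, $\tilde v-M$ and $\tilde x-x$ have means $O(1/n)$ and $\mathcal L^2$ norms $O(n^{-1/2})$. Since $\eta_\ell$ is bounded and Lipschitz, the mean-squared error is $O(1/n)$.

The last term is $O(1/n)$ in $\mathcal L^1$ by the Cauchy–Schwarz inequality. The middle term is $M\nabla\eta_\ell(x)^\top(\tilde x-x)+O(|\tilde x-x|^2)$. This proves the expansion and the bias bound.

Part (ii) follows from $|\sum_k\{1-K(k/\ell)\}G_k(x)|\le C\ell^{-p}\sum_k|k|^p|G_k(x)|$. ∎

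**Proof of Proposition 3.3.** Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. For $\theta\in[0,1/2]$, put
$$
f_\theta^{[1]}=1+\theta\cos\omega,\qquad 
f_\theta^{[2]}=f_\theta^{[1]}+\sum_{m\ge3}\chi\{4m^2(\theta-1/m)\}\,b_m,
$$
where
$$
b_m(\omega)=e^{-\sqrt m}\,2^{-m(p+1)}\sum_{k=2^m}^{2^{m+1}-1}\cos(k\omega).
$$
The bumps have disjoint supports in $\theta$ and $|b_m|_\infty\le1/8$, so both spectra are at least $3/8$. Both models have $\gamma_1=\theta/2$, which gives condition 3. The derivative bounds hold because $\sum_mm^{a}e^{-\sqrt m}<\infty$ for every $a$.

Let $m$ be the least integer with $2^{m(2p+1)}\ge n$. At $\theta=1/m$ the spectra differ by $b_m$, and $n\langle b_m,b_m\rangle\le e^{-2\sqrt m}\to0$. By Lemma A.4(i), the total variation distance between the two laws tends to zero. Every estimator therefore has mean-squared error at least $b_m(0)^2/C$ under one of them. Finally, $b_m(0)=e^{-\sqrt m}2^{-mp}$. ∎

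**Proof of Theorem 4.1(i).** Take a secant family and a nonzero combination $h=\sum_i\alpha_ih_i$. Fix $t>0$ and set $n=\lfloor t^2/\delta_\nu^2\rfloor$. Let $L_i$ be the likelihood ratio of $g_{\nu i}$ to $f_\nu$. Multiple robustness gives
$$
n^{1/2}\mathsf E_{f_\nu}\Big[\{\hat v-f_\nu(0)\}\sum_i\alpha_i(L_i-1)\Big]
=n^{1/2}\sum_i\alpha_i(\mathsf E_{g_{\nu i}}\hat v-\mathsf E_{f_\nu}\hat v)\to t\,h(0).
$$
The Cauchy–Schwarz inequality and Lemma A.4(ii) yield
$$
R(f_0;\hat v)\ge\frac{t^2h(0)^2}{\sum_{i,j}\alpha_i\alpha_j[\exp\{t^2(h_i,h_j)_{f_0}\}-1]}.
$$
Letting $t\downarrow0$ shows that $R\ge\Lambda_0$. By its definition, $R$ is upper semicontinuous in $f_0$. Hence $R\ge\Lambda$. ∎

**Proof of Theorem 4.1(ii).** Fix an envelope. Put $V(x)=F_x(0)$, and define the matrix $\mathcal I(x)$ by $a^\top\mathcal I(x)a=|a^\top\nabla F_x|_{F_x}^2$. By (E3), it is positive definite near $S$.

If $z_\nu\to x_0$ and $(y_\nu-z_\nu)/\delta_\nu\to a$ with $\delta_\nu\to0$, then $(F_{y_\nu}-F_{z_\nu})/\delta_\nu\to a^\top\nabla F_{x_0}$. Conversely, every member of a secant family has this form, because $x(\cdot)$ is linear and continuous. Thus $\Lambda_0(F_x)\le\nabla V(x)^\top\mathcal I(x)^{-1}\nabla V(x)$ on $S$, and $\Lambda$ is bounded.

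*Step 1: local linear rules.* For $m\in\mathbb N$, $\delta>0$ and $z\in S$, let $\lambda(m,\delta,z)$ be the minimum of $u^\top\mathcal I(z)^{-1}u$ subject to
$$
|V(y)-V(z)-u^\top(y-z)|\le\delta/m^2\quad\text{for all }y\in S\text{ with }|y-z|\le\delta.\tag{A.1}
$$
The minimum is infinite if no $u$ is feasible. We claim that for each $m$ there is $\delta(m)>0$ such that, for all $z\in S$ and $\delta\le\delta(m)$,
$$
\lambda(m,\delta,z)\le\sup\{\Lambda_0(F_x):x\in S,\ |x-z|\le1/m\}+1/m.\tag{A.2}
$$

Otherwise, (A.2) fails along some $\delta_\nu\to0$ and $z_\nu\to x_0$. Along a subsequence, the compact sets
$$
B_\nu=\{(y-z_\nu)/\delta_\nu:y\in S,\ |y-z_\nu|\le\delta_\nu\}
$$
converge in Hausdorff distance to a set $B$. Every finite subset of $B$ gives a secant family at $F_{x_0}$.

Represent the functional $a\mapsto\nabla V(x_0)^\top a$ on the span of $B$ in the inner product $\mathcal I(x_0)$. This gives a vector $u$ with $u^\top a=\nabla V(x_0)^\top a$ on $B$ and $u^\top\mathcal I(x_0)^{-1}u\le\Lambda_0(F_{x_0})$. For $y=z_\nu+\delta_\nu a$ with $a\in B_\nu$, the left side of (A.1) is
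$$
\delta_\nu|\{\nabla V(x_0)-u\}^\top a+o(1)|=o(\delta_\nu),
$$
uniformly in $a$. So $u$ is eventually feasible and (A.2) eventually holds, a contradiction.

*Step 2: patching the rules.* Let $m=m_n\to\infty$ so slowly that $\delta=m/n^{1/2}$ is at most $\min\{\delta(m),1/m\}$ for large $n$. Put $\delta'=\delta/\{4(N+1)^{1/2}\}$. The functions
$$
\chi_\zeta(y)=\prod_{i=0}^N(1-|y_i-\zeta_i|/\delta')_+,\qquad\zeta\in\delta'\mathbb Z^{N+1},
$$
sum to one, and $\chi_\zeta(y)>0$ implies $|y-\zeta|\le\delta/4$.

Let $z_\zeta$ be a point of $S$ nearest to $\zeta$, and let $u_\zeta$ attain $\lambda(m,\delta,z_\zeta)$. The vectors $u_\zeta$ are uniformly bounded by (A.2). With the statistic $Y$ of Lemma A.3, define
$$
\hat v=\sum_\zeta\chi_\zeta(Y)\{V(z_\zeta)+u_\zeta^\top(Y-z_\zeta)\},\qquad U(y)=\sum_\zeta\chi_\zeta(y)u_\zeta .
$$

*Step 3: bias and risk.* If the true spectrum is $F_x$ with $x\in S$, then
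$$
\hat v-V(x)=U(Y)^\top(Y-x)+\sum_\zeta\chi_\zeta(Y)e_\zeta,\qquad 
e_\zeta=V(z_\zeta)+u_\zeta^\top(x-z_\zeta)-V(x).
$$
Whenever $\chi_\zeta(Y)>0$, we have $|z_\zeta-x|\le2|\zeta-x|\le\delta/2+2|Y-x|$. If $|Y-x|\le\delta/4$, then (A.1) gives $|e_\zeta|\le\delta/m^2$. Otherwise $|e_\zeta|\le C|Y-x|\le C|Y-x|^2/\delta$. Also, $U$ has Lipschitz constant at most $C/\delta$. Therefore
$$
|\hat v-V(x)-U(x)^\top(Y-x)|\le\delta/m^2+C|Y-x|^2/\delta .
$$
By Lemma A.3, the right side has $\mathcal L^2$ norm $O(m^{-1}n^{-1/2})$ and $\mathsf E(Y-x)=O(1/n)$, uniformly on $S$. Hence $\hat v$ is multiply robust.

If $x_n\to x_0$ in $S$, the same lemma gives
$$
n\operatorname{MSE}_{F_{x_n}}(\hat v)=U(x_n)^\top\mathcal I(x_0)^{-1}U(x_n)+o(1).
$$
The vector $U(x_n)$ is a convex combination of vectors $u_\zeta$ with $|z_\zeta-x_n|\le\delta/2$. Convexity, continuity of $\mathcal I$ and (A.2) bound the upper limit by $\Lambda(F_{x_0})$. Part (i) gives equality. ∎

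**Proof of Corollary 4.2.** Call the last expression in the statement $\Lambda_1(f_0)$. It is upper semicontinuous, and the hypothesis on $f_0$ holds at all nearby points of $\mathcal M$. It therefore suffices to prove $\Lambda_0=\Lambda_1$.

Given distinct $f_\nu,g_\nu\to f_0$, take $\delta_\nu=|x(g_\nu)-x(f_\nu)|$. In envelope coordinates, the rescaled differences have a nonzero subsequential limit. This proves $\Lambda_0\ge\Lambda_1$.

Conversely, take a secant family. Pass to a subsequence on which $f_\nu$ and each $g_{\nu i}$ stay in one model, say with $f_\nu$ in model 1. The parametrizations are embeddings, so limits of rescaled differences within model $j$ lie in its tangent space $T_j$ at $f_0$. If all members come from model 1, their span lies in $T_1$, where $h(0)^2\le\Lambda_1|h|_{f_0}^2$.

Otherwise, let $d=\lim(g_\nu-f_\nu)/\delta_\nu$ be a member with $g_\nu$ in model 2. All members lie in $T_1\cup(d+T_2)$. Shifting the parameters of $f_\nu$ and $g_\nu$ by $O(\delta_\nu)$ shows that every $h\in d+T_1+T_2$ is a limit of rescaled differences, and so satisfies $h(0)^2\le\Lambda_1|h|_{f_0}^2$. By homogeneity and continuity, the inequality extends to $\mathbb Rd+T_1+T_2$, which contains the span of the family. ∎

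**Proof of Theorem 4.3.** Put $c_0=a_0b_0$ and $k_0=r_0+s_0$. For integers $t\ge0$, define
$$
E_t=\{f_0\operatorname{Re}(e/c_0):e\text{ is a real polynomial of degree at most }k_0+t\}.
$$
If $\operatorname{Re}(e/c_0)$ vanishes on the circle, then $e/c_0$ is an imaginary constant, so $e=0$. Counting dimensions, $E_t$ consists of all functions $f_0P/|c_0|^2$ with $P$ a cosine polynomial of degree at most $k_0+t$.

*Step 1: the bound on $E_t$.* Append $t$ zeros to the list of the $\rho_i$, and form the Takenaka–Malmquist functions
$$
\varphi_i(z)=\frac{z(1-|\rho_i|^2)^{1/2}}{1-\rho_iz}\prod_{j<i}\frac{z-\bar\rho_j}{1-\rho_jz}\qquad(1\le i\le k_0+t).
$$
The functions $1,\varphi_i,\bar\varphi_i$ are orthonormal on the circle. By dimension, they are a basis of the functions $P/|c_0|^2$ with $P$ a complex trigonometric polynomial of degree at most $k_0+t$. Evaluation at $z=1$ has squared norm $1+2\sum_i|\varphi_i(1)|^2$ on this space. Taking real and even parts shows that the norm is the same on $E_t/f_0$. Hence
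$$
\sup_{h\in E_t}h(0)^2/|h|_{f_0}^2=v^2(\Psi+4t).\tag{A.3}
$$

*Step 2: tangent spaces.* In the first model, a derivative of $\log f$ at $f_0$ equals $2\operatorname{Re}(e/c_0)$, where
$$
e=(\dot\sigma/\sigma_0)c_0+\dot b\,a_0-\dot a\,b_0,\qquad\dot a(0)=\dot b(0)=0.
$$
If $e=0$, evaluation at zero gives $\dot\sigma=0$. Then $b_0$ divides $\dot b$. Since $\deg\dot b\le s_0$ and $\dot b(0)=0$, we get $\dot b=0$ and $\dot a=0$. The derivative is thus injective, and its range is $E_r$ by dimension. Likewise, the second tangent space is $E_s$. In particular, Corollary 4.2 applies on small balls.

*Step 3: every secant limit lies in $E_{r+s}$.* For $f=\sigma_1^2|b_1/a_1|^2$ and $g=\sigma_2^2|b_2/a_2|^2$ in $\mathcal M$,
$$
\frac{g-f}{f}=\frac{(\sigma_2/\sigma_1)^2|a_1b_2|^2-|a_2b_1|^2}{|a_2b_1|^2}.
$$
The numerator has degree at most $k_0+r+s$, and $a_2b_1\to c_0$ as $f,g\to f_0$.

*Step 4: every direction in $E_{r+s}$ occurs.* Let $e$ have degree at most $k=k_0+r+s$, with coefficients $e_0,\ldots,e_k$. Factor
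$$
c_0+\delta e=(1+\delta e_0)\prod_{i=1}^{k}\{1-\rho_i(\delta)z\}.
$$
As $\delta\to0$, the numbers $\rho_i(\delta)$ separate into three groups, each closed under conjugation. These converge to the reciprocal zeros of $a_0$, the reciprocal zeros of $b_0$, and zero. The last group has $r+s$ members.

We split this last group into conjugation-closed parts of sizes $r$ and $s$. This is always possible unless $r$ and $s$ are both odd, in which case one real member suffices. In that case the product of all $k$ numbers is $(-1)^k\delta e_k/(1+\delta e_0)$, while the product over the first two groups has a nonzero real limit. Choose the sign of $\delta$ so that the product over the last group is nonpositive. Nonreal conjugate pairs have positive products, so a real member exists.

Thus $c_0+\delta e=(1+\delta e_0)a_\delta b_\delta$, with real polynomials $a_\delta\to a_0$ and $b_\delta\to b_0$ of degrees at most $r_0+r$ and $s_0+s$. The spectra
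$$
f_\delta=\sigma_0^2|b_0/a_\delta|^2,\qquad g_\delta=\sigma_0^2(1+\delta e_0)^2|b_\delta/a_0|^2
$$
belong to the two models and satisfy $g_\delta/f_\delta=|1+\delta e/c_0|^2$. Hence $(g_\delta-f_\delta)/\delta\to2f_0\operatorname{Re}(e/c_0)$. Corollary 4.2 and (A.3) complete the proof. ∎

**Proof of Proposition 4.4.** For small $a$ and $\delta$, the ARMA(1,1) spectrum $\sigma_0^2|1+\delta z/(1-az)|^2$ lies in $\mathcal M$. Letting $\delta\downarrow0$ with base point $f_0$, any finitely many of the functions $2\sigma_0^2\operatorname{Re}\{z/(1-az)\}$ form a secant family.

Differentiating in $a$ at zero shows that the uniform closure of their span contains $\cos(k\omega)$ for every $k\ge1$. The function $h=\sum_{k=1}^m\cos(k\omega)$ has $h(0)^2/|h|_{f_0}^2=4m\sigma_0^4$. Hence $\Lambda(f_0)=\infty$, and Theorem 4.1(i) applies. ∎

**Proof of Theorem 4.5.** Put $c(\tau)=\tau^2\mathsf E\{1-\tanh(\tau^2+\tau\xi)\}^2$. This is the Bayes risk for a normal mean with unit variance and the uniform prior on $\{-\tau,\tau\}$. It is positive, is at most the best linear risk $\tau^2/(1+\tau^2)$, and tends to zero as $\tau\to\infty$. So $0<c_\star<1$.

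Use $V$ and $\mathcal I$ from the proof of Theorem 4.1(ii), and $Y$ from Lemma A.3. Change envelope coordinates affinely so that $f_0$ corresponds to $0$ and $\mathcal I(0)$ is the identity. Let $T$ be the common tangent space in these coordinates.

Near zero, model $j$ is a graph $\{y+\psi_j(y):y\in T\}$. Here $\psi_j:T\to T^\perp$ can be taken smooth and compactly supported, with $\psi_j(0)=0$ and $\nabla\psi_j(0)=0$. Put $\psi=\psi_2-\psi_1$, write $\nabla V(0)=a+b$ with $a\in T$ and $b\in T^\perp$, and set
$$
\beta=\limsup_{y\to0}|b^\top\psi(y)|/|\psi(y)|.
$$
A chord between the models has the form $(y'-y)+\psi(y)+o(|y'-y|)$. Thus $\Lambda_{\rm CR}=|a|^2$, and Corollary 4.2 gives $\Lambda(f_0)=|a|^2+\beta^2$.

*Upper bound.* Let $\hat y$ be the projection of $Y$ on $T$, and define
$$
\hat x_j=\hat y+\psi_j(\hat y),\qquad 
\hat w_j\propto\exp(-n|Y-\hat x_j|^2/2),\qquad 
\hat v=\hat w_1V(\hat x_1)+\hat w_2V(\hat x_2),
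$$
with $\hat w_1+\hat w_2=1$. By symmetry, it suffices to consider true values $x_n=y_n+\psi_1(y_n)\to0$.

By Lemma A.3, $Z_n=n^{1/2}(Y-x_n)$ converges to a standard normal vector $Z$ and has bounded moments. Put $d_n=n^{1/2}\psi(y_n)$, $\hat d=n^{1/2}\psi(\hat y)$ and $H=n^{1/2}(Y-\hat x_1)$. Since $\nabla\psi_j(0)=0$, we have $\hat d=d_n+o_p(1)$, and $H$ differs by $o_p(1)$ from the projection of $Z_n$ on $T^\perp$. Also $|H|\le C|Z_n|$, and
$$
\hat w_2=\{1+\exp(|\hat d|^2/2-\hat d^\top H)\}^{-1}.
$$
If $|\hat d|>4|H|$, then $\hat w_2\le e^{-|\hat d|^2/4}$. Hence $\hat w_2|\hat d|\le1+4|H|$ always. Consequently $n\{\hat v-V(x_n)\}^2$ is uniformly integrable, and
$$
n^{1/2}\{\hat v-V(x_n)\}=a^\top Z_n+\hat w_2\,b^\top\hat d+o_p(1).
$$

Along a subsequence with $|d_n|\to\infty$ or $d_n\to0$, the second term vanishes in probability. Along one with $d_n\to d$ and $|d|=2\tau>0$, its limit is independent of $a^\top Z$ and is distributed as $b^\top d\,\{1-\tanh(\tau^2+\tau\xi)\}/2$. Since $|b^\top d|\le2\tau\beta$, the limiting risk is at most $|a|^2+c_\star\beta^2$.

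*Lower bound.* We use the asymptotic minimax theorem (Le Cam, 1986, Section 7.4). Under weak convergence of experiments, the lower limit of the maximum quadratic risk is at least the minimax risk in the limit experiment. If $\beta=0$, apply it within model 1 to get $|a|^2$.

Otherwise, choose $y_\nu\to0$ with $\psi(y_\nu)/|\psi(y_\nu)|\to e$ and $|b^\top e|=\beta$. Fix $\tau>0$ and take $n=\lfloor4\tau^2/|\psi(y_\nu)|^2\rfloor$. Consider the points of both models above $y_\nu+t/n^{1/2}$, for $t\in T$. By Lemma A.4(ii), these experiments converge to observing a normal vector with identity covariance and mean $h\in T\cup(2\tau e+T)$. The centered and rescaled target converges to $(a+b)^\top h$.

Give the component in $T$ a centered normal prior with covariance $\varsigma$ times the identity. Independently, give the two branches equal probabilities. The Bayes risk is $|a|^2\varsigma/(1+\varsigma)+\beta^2c(\tau)$. Let $\varsigma\to\infty$ and take the supremum over $\tau$. ∎

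**Proof of Proposition 6.1.** We use the generalized least squares device of Jansson (2004). Let $\Sigma$ be the covariance matrix of the data. Then $\Sigma\mathbf 1=v\mathbf 1-e$ with $\sum_i|e_i|\le\sum_k|k||\gamma_k|\le C$. Since the eigenvalues of $\Sigma$ are bounded away from zero,
$$
\mathbf 1^\top\Sigma^{-1}\mathbf 1=n/v+(\mathbf 1+\Sigma^{-1}e)^\top e/v^2=n/v+O(1).
$$
The generalized least squares mean $\hat\mu$ therefore has $v_n=n\operatorname{Var}(\hat\mu)=v+O(1/n)$. It is independent of all location invariant statistics, including
$$
s=\hat v/v_n,\qquad r=(n/v_n)^{1/2}(\bar X_n-\hat\mu).
$$
Moreover, $\mathsf Er^2=\{n\operatorname{Var}(\bar X_n)-v_n\}/v_n=O(1/n)$.

Given $(s,r)$, the coverage probability is $\Phi(zs_+^{1/2}-r)-\Phi(-zs_+^{1/2}-r)$. This function is bounded, even in $r$, and smooth near $(1,0)$. So it equals
$$
2\Phi(z)-1+z\Phi'(z)(s-1)+O\{(s-1)^2+r^2\}
$$
on the whole plane. Taking expectations proves the result. ∎

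### A.2 Proof of lemmas

For $\theta=(\theta_1,\ldots,\theta_J)$ in $\Omega=\prod_j\Omega_j$, stack the lag-$k$ autocovariances as $\Gamma_k(\theta)=\{\gamma_k^{[j]}(\theta_j)\}_{j=1}^J$.

**Lemma A.1 (Finitely many lags generate the rest).** *Let condition 1 of Assumption 2.1 hold, and let $Q$ be a compact set of real points of $\Omega$. There are $N$ and real $C^\infty$ functions $c_{ki}$ such that*
$$
\Gamma_k(\theta)=\sum_{i=0}^Nc_{ki}(\theta)\Gamma_i(\theta)\qquad(\theta\in Q,\ k\ge0),
$$
*and $\sup|\partial^\alpha c_{ki}|\le C_\alpha\sup_\Omega|\Gamma_k|$ for every $\alpha$.*

**Proof.** We use Cartan's closure theorem (Hörmander, 1990, Theorem 6.3.5). It states that if holomorphic $\mathbb C^J$-valued functions converge uniformly near a point, and their germs there belong to a given submodule over the ring of holomorphic germs, then so does the germ of the limit.

Let $\mathcal B$ be the closed linear span of the $\Gamma_k$ in the supremum norm on $\Omega$. Fix $\theta^0\in Q$. By the theorem, each $H\in\mathcal B$ is, near $\theta^0$, a finite combination of the $\Gamma_i$ with holomorphic coefficients.

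For large $m$, let $\mathcal E_m$ be the set of $H\in\mathcal B$ that equal $\sum_{i\le m}c_i\Gamma_i$ on the complex ball of radius $1/m$ about $\theta^0$, with holomorphic $c_i$ bounded by $m$. These sets cover $\mathcal B$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero.

After rescaling, every $\Gamma_k$ has such a representation on one fixed ball, with coefficients bounded by $C\sup_\Omega|\Gamma_k|$. Cauchy's estimates bound their derivatives on a smaller ball. At real points, take real parts of the coefficients. Finally, combine finitely many of these local representations by a smooth partition of unity on $Q$. ∎

**Lemma A.2 (Sample autocovariances).** *Let $q\ge2$, $\Delta_{2q}\le D$ and $\sum_k|k||\gamma_k|\le D$. Then*
$$
\sup_k\|\tilde\gamma_k-\gamma_k\|_q\le Cn^{-1/2},\qquad\sup_k|\mathsf E\tilde\gamma_k-\gamma_k|\le C/n,
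$$
*where $C$ depends only on $q$ and $D$. Under Assumption 2.1, these bounds hold for each $q$, uniformly over Gaussian series with spectra in $\mathcal M$.*

**Proof.** Take $\mu=0$. For $q\ge2$, a sum of at most $n$ consecutive terms of a centered causal series has $\mathcal L^q$ norm at most $C_qn^{1/2}$ times the $\Delta_q$ of that series (Wu, 2007, Theorem 1). Hence replacing $\bar X_n$ by zero changes $\tilde\gamma_k$ by $O(1/n)$ in $\mathcal L^q$.

By Hölder's inequality, the product series $X_iX_{i-|k|}$ has aggregated dependence measure of order $q$ at most $2\|X_0\|_{2q}\Delta_{2q}\le2D^2$. The same inequality then bounds its centered average by $Cn^{-1/2}$. The remaining bias is at most $|k||\gamma_k|/n$. This also covers $|k|\ge n$, where $\tilde\gamma_k=0$.

In the Gaussian case, $\mathcal M$ is a compact set of positive elements of the Wiener algebra of absolutely summable Fourier series. By the Wiener–Lévy theorem, $\log f$ is bounded in that algebra. So is the causal spectral factor, which is the exponential of the analytic half of $\log f$. The Wold coefficients therefore have bounded absolute sums, which bounds every $\Delta_q$. ∎

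Let $\Sigma_n(h)$ be the $n\times n$ Toeplitz matrix of the Fourier coefficients of $h$. We use the following standard fact (Gray, 2006, Chapter 5). The normalized trace of a fixed product of such matrices, and of inverses of those with positive symbols, converges to the average of the corresponding product of symbols and reciprocals. Because the operator norm of $\Sigma_n(h)$ is at most $|h|_\infty$, this extends to uniformly convergent sequences of continuous symbols.

**Lemma A.3 (An efficient statistic).** *Let Assumption 2.1 hold, and fix an envelope with information matrix $\mathcal I$ as in the proof of Theorem 4.1(ii). There is a location invariant statistic $Y$ such that, uniformly over Gaussian series with spectrum $F_x$, $x\in S$,*
$$
\mathsf EY-x=O(1/n),\qquad\|Y-x\|_q=O(n^{-1/2})\quad\text{for every }q.
$$
*If $x_n\to x_0$ in $S$, then $n^{1/2}(Y-x_n)\Rightarrow\mathrm N\{0,\mathcal I(x_0)^{-1}\}$ under $F_{x_n}$.*

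**Proof.** Near $S$, put $W(x)=\mathcal I(x)^{-1}\nabla F_x/(2F_x^2)$. Then $\langle W(x),\nabla F_x^\top\rangle$ is the identity matrix. After multiplication by a cutoff equal to one near $S$, Wiener's lemma and (E1) make each component of $W$ a smooth compactly supported map into the Wiener algebra. Write $W_k(x)$ for the Fourier coefficients.

With $\tilde f=\sum_k\tilde\gamma_k\cos(k\omega)$, take the one-step Whittle statistic
$$
Y=\tilde x+\langle W(\tilde x),\tilde f-F_{\tilde x}\rangle .
$$
Then
$$
Y-x=\langle W(x),\tilde f-F_x\rangle+\langle W(\tilde x)-W(x),\tilde f-F_x\rangle+\{\tilde x-x+\langle W(\tilde x),F_x-F_{\tilde x}\rangle\}.
$$
By Taylor's theorem, the third term is $O(|\tilde x-x|^2)$. Since $|\tilde\gamma_k|\le\tilde\gamma_0$, the second is at most
$$
|\tilde x-x|\sum_k|\nabla W_k(x)||\tilde\gamma_k-\gamma_k|+C|\tilde x-x|^2(\tilde\gamma_0+\gamma_0).
$$
By Lemma A.2, both are $O(1/n)$ in every $\mathcal L^q$. The first term is $\sum_kW_k(x)(\tilde\gamma_k-\gamma_k)$, so the same lemma gives the moment bounds.

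For the limit law, Lemma A.2 lets us approximate a linear combination of the components of $W(x_n)$ by a fixed cosine polynomial $w$, and replace $\bar X_n$ by $\mu$. The statistic $n\langle w,\tilde f\rangle$ then becomes a quadratic form in independent standard normals, with bounded eigenvalues. Its variance is
$$
2\operatorname{tr}[\{\Sigma_n(w)\Sigma_n(F_{x_n})\}^2]=2n\langle wF_{x_0},wF_{x_0}\rangle+o(n).
$$
Lyapunov's theorem gives asymptotic normality. The limiting covariance is $2\langle W(x_0)F_{x_0},W(x_0)^\top F_{x_0}\rangle=\mathcal I(x_0)^{-1}$. ∎

**Lemma A.4 (Likelihood ratios).** *Let $f$ and finitely many $g_i$ be positive continuous spectra depending on $n$, with $f$ bounded away from zero. Let $L_i$ be the likelihood ratio of $g_i$ to $f$ for $n$ centered Gaussian observations. The following hold along any sequence $n\to\infty$.*

*(i) If $n\langle g_1-f,g_1-f\rangle\to0$, then $\mathsf E_f(L_1-1)^2\to0$.*

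*(ii) If $f\to f_0$ and $n^{1/2}(g_i-f)\to h_i$ uniformly, then $\mathsf E_f(L_iL_j)\to\exp\{(h_i,h_j)_{f_0}\}$. Under $f$, the $\log L_i$ are jointly asymptotically normal, with means $-|h_i|_{f_0}^2/2$ and covariances $(h_i,h_j)_{f_0}$.*

**Proof.** Put $A_i=\Sigma_n(f)^{-1/2}\Sigma_n(g_i-f)\Sigma_n(f)^{-1/2}$. When these matrices have small operator norm, Gaussian integration gives
$$
\mathsf E_f(L_iL_j)=\det(I-A_iA_j)^{-1/2}.
$$
In (i), $\operatorname{tr}(A_1^2)\le Cn\langle g_1-f,g_1-f\rangle\to0$, which proves the claim.

In (ii), the operator norms are $O(n^{-1/2})$, and the trace limit gives $\operatorname{tr}(A_iA_j)/2\to(h_i,h_j)_{f_0}$. Expanding the log determinant proves the first assertion. With $Z=\Sigma_n(f)^{-1/2}(X_1,\ldots,X_n)^\top$,
$$
\log L_i=\tfrac12(Z^\top A_iZ-\operatorname{tr}A_i)-\tfrac14\operatorname{tr}(A_i^2)+o_p(1).
$$
The second assertion follows by diagonalizing each linear combination of the $A_i$ and applying Lyapunov's theorem. ∎
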